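\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}

\title{Unique continuation for the Kolmogorov equation\\ in the whole space via the binomial formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This Note gives a short, self-contained proof of Y.~Zhang's estimate at a single time for the Kolmogorov equation, observed on an open set which contains a ball of fixed radius within a fixed distance of every point. The dependence of the constant on the time and on the H\"older exponent is the same as in the original theorem. The spectral inequality used in the original proof is replaced by the binomial expansion of a translation.

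\medskip
\noindent\textbf{R\'esum\'e. Continuation unique pour l'\'equation de Kolmogorov par la formule du bin\^ome.}
On donne une preuve courte et autonome de l'estimation en un seul temps de Y.~Zhang, lorsque l'ouvert d'observation contient une boule de rayon fix\'e \`a distance uniform\'ement born\'ee de tout point. Le d\'eveloppement binomial d'une translation y remplace l'in\'egalit\'e spectrale.
\end{abstract}

\section{Introduction and the main result}

Let $d\geq1$ and $g_0\in L^2(\R^{2d})$. We study the solution $g\in C([0,\infty);L^2(\R^{2d}))$ of the Kolmogorov equation
\begin{equation}\label{K}
\begin{cases}
(\partial_t+v\cdot\nabla_x-\Delta_v)g=0, & t>0,\ (x,v)\in\R^d\times\R^d,\\
g(0)=g_0.
\end{cases}
\end{equation}
Throughout, $\|\cdot\|$ is the $L^2$ norm on the whole space, $B(z,r)$ is the open ball with center $z$ and radius $r$, and the Fourier transform is normalized so that $\|\hat f\|=\|f\|$. The observation regions are those of Le~Rousseau and Moyano.

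\begin{definition}[See \cite{RM}]
An open set $\omega\subset\R^n$ is an \emph{observability open set} if, for some $\delta>0$ and $r>0$,
\begin{equation}\label{geometry}
\text{every point of $\R^n$ lies at distance at most $\delta$ from a point $z$ with $B(z,r)\subset\omega$.}
\end{equation}
\end{definition}

Our purpose is to give a simple proof of the main theorem of \cite{Z}.

\begin{theorem}[Zhang \cite{Z}]\label{main}
Suppose that the open set $\omega\subset\R^{2d}$ satisfies \eqref{geometry}. There is a constant $C=C(d,\delta,r)>0$ such that, for every $T>0$, $\alpha\in(0,1)$ and $g_0\in L^2(\R^{2d})$, the solution of \eqref{K} obeys
\begin{equation}\label{estimate}
\|g(T)\|\leq e^{\frac C\alpha\left(1+\frac1{T^3}\right)}\,\|g(T)\|_{L^2(\omega)}^{1-\alpha}\,\|g_0\|^{\alpha}.
\end{equation}
\end{theorem}

As shown in \cite{Z}, observability from time sets of positive measure, and hence null controllability, follow from \eqref{estimate} by the telescoping series method of \cite{PW}.

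The proof in \cite{Z} separates the low and high frequencies of $g(T)$. Its difficult ingredient is the spectral inequality
\begin{equation}\label{spectral}
\|f\|\leq e^{C(1+N)}\|f\|_{L^2(\omega)}\qquad\text{when }\operatorname{supp}\hat f\subset\{|\zeta|\leq N\},
\end{equation}
which is quoted from \cite{RM} and rests there on a global Carleman estimate. Another route to \eqref{spectral} is Kovrijkine's \cite{K} (see also \cite{WWZZ}), which sorts cubes into good and bad ones and applies a Remez-type inequality for analytic functions on the good ones. Short versions of that route have appeared recently. Marbach \cite[Section A.5]{M} combines Taylor approximation on each cell with a Remez inequality. Badalucco and Franchi \cite[Appendix A]{BF} sketch a proof on the line using good intervals and Lagrange interpolation. These arguments apply to all measurable thick sets, whereas ours uses the balls in \eqref{geometry}.

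In this Note we write a translation as $(I+D)^m$, where $D$ is a difference operator with a small step, and expand by the binomial formula. The low powers of $D$ see only values taken in $\omega$, and the high powers are small by Plancherel's theorem. This gives Proposition~\ref{weighted} below. Theorem~\ref{main} then follows from the explicit solution of \eqref{K} and Jensen's inequality. The proof needs no Carleman or Remez inequality, no complex analysis, no selection of cubes and no frequency cutoff.

Several ingredients have earlier sources. An inequality of the type of Proposition~\ref{weighted} was proved on the line by Bourgain and Dyatlov \cite[Lemma 3.2]{BD}, using harmonic measure; see \cite{HS} for related estimates in higher dimensions. The expansion of $(I+D)^m$ is the Gregory--Newton formula, and propagating smallness by polynomial interpolation of a well-chosen degree is a classical idea (see for instance \cite{NSV}). The decay estimate of Section~\ref{sec-decay} is essentially the one in \cite{Z}, and we include its proof. The simplification comes from applying the Gregory--Newton formula globally, as an exact identity in $L^2$, and from the direct passage to \eqref{estimate}.

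\section{A weighted Fourier inequality}

\begin{proposition}\label{weighted}
Suppose that the open set $\omega\subset\R^n$ satisfies \eqref{geometry}. There are constants $K,p\geq1$, depending only on $n$, $\delta$ and $r$, such that every $f\in L^2(\R^n)$ with $\|f\|=1$ and $H:=\|e^{2\delta|\zeta|}\hat f\|<\infty$ satisfies
\begin{equation}\label{weighted-ineq}
1\leq KH^p\,\|f\|_{L^2(\omega)}.
\end{equation}
\end{proposition}

\begin{proof}
Let $U$ be the union of the balls $B(z,r/2)$ over all $z$ with $B(z,r)\subset\omega$. Cover the closed ball $\{|y|\leq\delta\}$ by balls $B(y_1,r/2),\dots,B(y_J,r/2)$ with $|y_i|\leq\delta$. By \eqref{geometry}, the $J$ translates $U+y_i$ cover $\R^n$.

Put $q=\lceil 2\delta/r\rceil$ and $m=qk$, where the integer $k\geq1$ will be chosen below. Given $y$ with $|y|\leq\delta$, let $Df=f(\cdot+y/m)-f$. Then
\begin{equation}\label{binomial}
f(\cdot+y)=(I+D)^mf=\sum_{j=0}^m\binom mj D^jf.
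\end{equation}
We estimate this sum in $L^2(U)$.

For $j\leq k$, the function $D^jf$ is a signed sum of $2^j$ translates of $f$, by vectors of length at most $k\delta/m\leq r/2$. Such vectors move $U$ into $\omega$, so $\|D^jf\|_{L^2(U)}\leq2^j\|f\|_{L^2(\omega)}$. Since $\sum_j\binom mj2^j=3^m$, these terms contribute at most $3^m\|f\|_{L^2(\omega)}$.

For $j>k$, we bound the Fourier multiplier of $\binom mjD^j$:
\[
\binom mj\big|e^{iy\cdot\zeta/m}-1\big|^j
\leq\frac{m^j}{j!}\Big(\frac{\delta|\zeta|}{m}\Big)^j
=2^{-j}\,\frac{(2\delta|\zeta|)^j}{j!}
\leq2^{-j}e^{2\delta|\zeta|}.
\]
By Plancherel's theorem, these terms contribute at most $\sum_{j>k}2^{-j}H=2^{-k}H$.

Applying these two bounds to \eqref{binomial} with $y=y_1,\dots,y_J$, we obtain
\[
1=\|f\|\leq\sum_{i=1}^J\|f(\cdot+y_i)\|_{L^2(U)}\leq J\,3^{qk}\|f\|_{L^2(\omega)}+J\,2^{-k}H.
\]
As $H\geq1$, we can choose $k\geq1$ with $2JH\leq2^k\leq4JH$. The last term is then at most $1/2$, while $3^{qk}\leq(2^k)^{2q}\leq(4JH)^{2q}$. This proves \eqref{weighted-ineq} with $p=2q$ and $K=2J(4J)^{2q}$.
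\end{proof}

\begin{remark}
If $\|f\|=1$ and $\hat f$ is supported in $\{|\zeta|\leq N\}$, then $H\leq e^{2\delta N}$. Thus Proposition~\ref{weighted} also proves \eqref{spectral} for observability open sets. This fact is not used below.
\end{remark}

\section{A decay inequality}\label{sec-decay}

Let $\zeta=(\xi,\eta)$ be the variable dual to $(x,v)$.

\begin{proposition}\label{decay}
Let $T>0$ and $a=\min\{T,T^3\}/18$. For every $g_0\in L^2(\R^{2d})$, the solution of \eqref{K} satisfies
\begin{equation}\label{decay-ineq}
\big\|e^{a|\zeta|^2}\hat g(T)\big\|\leq\|g_0\|.
\end{equation}
\end{proposition}

\begin{proof}
The Fourier transform turns \eqref{K} into $(\partial_t-\xi\cdot\nabla_\eta+|\eta|^2)\hat g=0$. Integration along the characteristics gives the classical formula (see \cite[Section 7.6]{H})
\[
\hat g(T,\xi,\eta)=e^{-Q}\,\hat g_0(\xi,\eta+T\xi),\qquad
Q=\int_0^T|\eta+s\xi|^2\,\mathrm ds=T|\eta|^2+T^2\xi\cdot\eta+\frac{T^3}3|\xi|^2.
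\]
Completing a square, we find
\[
Q=\frac T{10}|\eta|^2+\frac{T^3}{18}|\xi|^2+\frac T{90}|9\eta+5T\xi|^2\geq a|\zeta|^2.
\]
Since the map $(\xi,\eta)\mapsto(\xi,\eta+T\xi)$ preserves Lebesgue measure, \eqref{decay-ineq} follows.
\end{proof}

\section{Proof of Theorem \ref{main}}

Write $f=g(T)$. The case $f=0$ is trivial, so by homogeneity we may assume that $\|f\|=1$. Take $K$ and $p$ from Proposition~\ref{weighted} with $n=2d$, take $a$ from Proposition~\ref{decay}, and set $\varepsilon=\alpha/p\in(0,1)$. We have
\[
2\delta|\zeta|\leq\frac{\delta^2}{\varepsilon a}+\varepsilon a|\zeta|^2.
\]
Now apply Jensen's inequality to the concave function $s\mapsto s^\varepsilon$ and the probability measure $|\hat f|^2\,\mathrm d\zeta$. Together with \eqref{decay-ineq}, it gives
\[
H=\big\|e^{2\delta|\zeta|}\hat f\big\|
\leq e^{\frac{\delta^2}{\varepsilon a}}\Big(\int_{\R^{2d}}\big(e^{2a|\zeta|^2}\big)^{\varepsilon}\,|\hat f|^2\,\mathrm d\zeta\Big)^{1/2}
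\leq e^{\frac{\delta^2}{\varepsilon a}}\,\|g_0\|^{\varepsilon}.
\]
Inserting this into \eqref{weighted-ineq}, we get
\[
1\leq K\,e^{\frac{p^2\delta^2}{\alpha a}}\,\|g_0\|^{\alpha}\,\|f\|_{L^2(\omega)}.
\]
Finally, $\|f\|_{L^2(\omega)}\leq\|f\|_{L^2(\omega)}^{1-\alpha}$ because $\|f\|_{L^2(\omega)}\leq1$, and $1/a\leq18(1+T^{-3})$. Hence \eqref{estimate} holds with $C=\log K+18p^2\delta^2$. \qed

\begin{thebibliography}{99}

\bibitem{BF} V. Badalucco, L. Franchi, A simple proof of the fractal uncertainty principle over $\R^d$, preprint, arXiv:2612.35433 (2026).

\bibitem{BD} J. Bourgain, S. Dyatlov, Spectral gaps without the pressure condition, Ann. of Math. 187 (2018) 825--867.

\bibitem{HS} R. Han, W. Schlag, A higher-dimensional Bourgain--Dyatlov fractal uncertainty principle, Anal. PDE 13 (2020) 813--863.

\bibitem{H} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, second edition, Springer, Berlin, 1990.

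\bibitem{K} O. Kovrijkine, Some results related to the Logvinenko--Sereda theorem, Proc. Amer. Math. Soc. 129 (2001) 3037--3047.

\bibitem{RM} J. Le Rousseau, I. Moyano, Null-controllability of the Kolmogorov equation in the whole phase space, J. Differential Equations 260 (2016) 3193--3233.

\bibitem{M} F. Marbach, Time-iteration methods for controllability, preprint, arXiv:2602.19272 (2026).

\bibitem{NSV} F. Nazarov, M. Sodin, A. Volberg, Lower bounds for quasianalytic functions, I. How to control smooth functions, Math. Scand. 95 (2004) 59--79.

\bibitem{PW} K. D. Phung, G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, J. Eur. Math. Soc. 15 (2013) 681--703.

\bibitem{WWZZ} G. Wang, M. Wang, C. Zhang, Y. Zhang, Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$, J. Math. Pures Appl. 126 (2019) 144--194.

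\bibitem{Z} Y. Zhang, Unique continuation estimates for the Kolmogorov equation in the whole space, C. R. Acad. Sci. Paris, Ser. I 354 (2016) 389--393; arXiv:1509.08292.

\end{thebibliography}

\end{document}
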